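\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\def\R{\mathbb{R}}\def\C{\mathbb{C}}\def\PP{\mathcal{P}}
\newcommand{\head}[1]{\par\vspace{4mm}\noindent\textbf{#1}}
\title{Simple cubic exponential families and the factorizations of the likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A factorization of a natural exponential family on $\R^n$ is a real-analytic local parametrization in which every likelihood is a product of $n$ functions of one parameter each. For $n\geq 2$ we prove that a family is simple cubic if and only if it has three factorizations such that each parameter of any one of them depends on every parameter of any other. For no $n\geq 2$ are two such factorizations enough. With no condition of dependence, we prove that a family has infinitely many factorizations at a point if and only if one of them contains a simple cubic factor of dimension at least two.

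\vspace{4mm}\noindent\textit{Keywords}: Action of $GL(n+1,\R)$, likelihood independence, natural exponential families, simple cubic variance functions, translation hypersurfaces.
\end{abstract}

\section{Introduction}
\subsection{Description}
Hassairi and Letac \cite{HL} let the group $G=GL(n+1,\R)$ act on the natural exponential families of $\R^n$ by moving the graph of the cumulant function $k$. Their simple cubic families are the ones reached in this way from the simple quadratic families of Casalis \cite{Cas}. They point out that products of real families behave badly under this action.

Something of a product does survive, however. Its surface $\{(\theta,-k(\theta))\}$ is a sum of $n$ curves,
\begin{equation}\label{FACT}
(\theta,-k(\theta))=\gamma_1(t_1)+\cdots+\gamma_n(t_n),
\end{equation}
and so is every affine image of this surface. Equation \eqref{FACT} says that the likelihood of every sample has the form $L_1(t_1)\cdots L_n(t_n)$. We call it a \emph{factorization}, and we ask how many factorizations a family can have.

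There may be many. Given $a_0<\cdots<a_n$, the multinomial probabilities can be written
\begin{equation}\label{ELL}
p_j=\frac{\prod_{i=1}^n(a_j-t_i)}{\prod_{l\neq j}(a_j-a_l)},\qquad a_{i-1}<t_i<a_i,\quad j=0,\ldots,n.
\end{equation}
These are the classical elliptic coordinates of the point $(\sqrt{p_j})$ of the sphere. Each choice of the $a_j$ factorizes $\prod p_j^{x_j}$.

We show that such abundance always comes from the simple cubic class. Factorizations are understood to be local and real-analytic, and $n\geq 2$. Call two factorizations \emph{mixed} if every parameter of one depends on every parameter of the other. Theorem 5.1 says that \emph{a family is simple cubic if and only if it has three pairwise mixed factorizations}. This description of the class mentions neither polynomials nor the group $G$. The number three is optimal for each $n\geq 2$.

Theorem 5.2 needs no hypothesis of mixing. It says that \emph{at a given point a family has either at most $n!(2n-1)^n$ factorizations or infinitely many, the second case occurring exactly when some factorization has a simple cubic factor of dimension at least two}. Thus simple cubic families play for the likelihood a role like that of Gaussian laws in the Darmois--Skitovich theorem.

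In statistics, parameters satisfying \eqref{FACT} are called $L$-independent (Barndorff-Nielsen \cite{BN}). They have been studied mostly when they come from marginal and conditional laws, as in \cite{Diag} and \cite{CV}. Other characterizations of cubic families use orthogonality of polynomials \cite{HZ} or prior distributions \cite{HH}.

The closest work is in geometry, where \eqref{FACT} defines a translation hypersurface. Lie showed that surfaces with two such representations come from plane quartics, and he found the surfaces with infinitely many, among them the surface of the trinomial family (see \cite{Sch} and \cite{ACSS}). For $n=2$ the geometric content of our theorems is therefore essentially his. Wirtinger extended the theorem on two representations to higher dimensions, under hypotheses of general position (see Little \cite{Lit} and \cite[Section 4.4]{PP}).

For $n\geq 3$ we know of no earlier classification with three, or infinitely many, representations. A new difficulty appears there: the algebraic curve attached to a factorization may be disconnected, which really happens for Markov chains. We overcome it with the help of the convexity of $k$.

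\subsection{Contents}
Section 2 describes the simple cubic surfaces by means of commutative algebras and constructs factorizations of them. Section 3 attaches to each parameter a branch of curve and a linear form on polynomials. Section 4 builds algebras from these objects, and Section 5 proves the two theorems. Section 6 gives the counterexamples. Apart from the facts recalled below, the only external result needed is the sunflower lemma.

\subsection{Basics and definitions}
Let $F=F(\mu)$ be a natural exponential family on $\R^n$, with cumulant function $k$ on the open convex set $\Theta(\mu)$ and variance function $V$. The function $k$ is real-analytic and $k''$ is positive definite. Put $E=\R^{n+1}$, let $W$ be its dual, and let
$$\Sigma=\{(\theta,-k(\theta));\ \theta\in\Theta(\mu)\}\subset E.$$
A sample of size $N$ and sum $x$ defines $\xi=(x,N)\in W$, and the log-likelihood is the restriction of $\xi$ to $\Sigma$. We use three facts from \cite{HL}; for the orbits see also \cite{Has}.
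\begin{itemize}
\item Two families are in the same $G$-orbit if and only if an affine automorphism of $E$ maps an open piece of one surface onto an open piece of the other (Theorem 3.3 there).
\item The simple cubic families form the $n+3$ orbits of the cumulant functions
\begin{equation}\label{MODELS}
\log\Big(1+\sum_{i\leq n}e^{\theta_i}\Big),\quad -\log\Big(\cos\theta_n-\sum_{i<n}e^{\theta_i}\Big),\quad \sum_{i\leq j}e^{\theta_i}+\frac12\sum_{i>j}\theta_i^2,
\end{equation}
where $0\leq j\leq n$ (Theorem 5.4 there).
\item Their variance functions are polynomials (Theorem 5.2 there).
\end{itemize}
Accordingly, a germ of $d$-dimensional submanifold of a vector space is called \emph{simple cubic} if it is an injective affine image of a germ of one of the surfaces given by \eqref{MODELS}, with $d$ in place of $n$.

\head{Definition 1.1.} A \emph{factorization} of $F$ at $\theta_0$ is a system of real-analytic coordinates near $\theta_0$ in which \eqref{FACT} holds. Its coordinates are called \emph{parameters}, and two parameters are identified when one is a function of the other. A factorization is thus a set $C$ of $n$ parameters, written $t_i$ for $i\in C$.

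For $S\subset C$, the \emph{factor} $\Sigma_S$ is the germ described by $\sum_{i\in S}\gamma_i(t_i)$. It has dimension $|S|$ and is defined up to translation. Two factorizations $C$ and $C'$ are \emph{mixed} if none of the derivatives $\partial t_j/\partial t_i$, for $i\in C$ and $j\in C'$, vanishes identically. Section 3.1 shows that this relation is symmetric.

\section{Factorizing the simple cubic families}
\subsection{Lorentz algebras}
\head{Definition 2.1.} A \emph{Lorentz algebra} is a real commutative associative unital algebra $A$ of dimension $d+2\geq 3$, with a linear form $\ell$ such that $\ell(1)=0$ and the bilinear form $\ell(uv)$ has signature $(d+1,1)$. Its surface is
$$\Sigma_A=\{y\in A/\R1;\ \ell(e^y)=0\}.$$

This is an analytic hypersurface, since $v\mapsto\ell(e^yv)$ is never the zero form. Surfaces of this kind are studied for nilpotent algebras by Fels and Kaup \cite{FK}, and the list \eqref{MODELS} also occurs in the work of Dadok and Yang on tube domains \cite{DY}. The next proposition is only a tool, and we claim no novelty for it.

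\head{Proposition 2.1.} Every germ of $\Sigma_A$ is simple cubic. Conversely, every simple cubic germ is an injective affine image of the germ at $0$ of some $\Sigma_A$. So is every germ of the surface of a simple cubic family.

\head{Proof.} If $y_0\in\Sigma_A$, replacing $\ell$ by $\ell(e^{y_0}\,\cdot)$ translates $y_0$ to $0$. The signature is unchanged because $e^{y_0}$ is the square of a unit. It is therefore enough to consider germs at $0$.

Write $A$ as a product of local algebras. They are mutually orthogonal, and all but one are positive definite. A positive definite factor has no nonzero element of square zero, so it is a field. It is not $\C$, where $\ell(1^2)+\ell(i^2)=0$. Hence $A=\R^j\times B$, where $B$ is local of negative index one, and $\ell=\sum p_ix_i$ on $\R^j$ with $p_i>0$.

\textsc{The case $B=\R$.} The equation of $\Sigma_A$ is $\sum_{i=1}^{d+1}p_ie^{x_i}=pe^a$ with $p>0$. This is the first model of \eqref{MODELS}.

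\textsc{The case $B=\C$.} The equation is $\sum_{i=1}^dp_ie^{x_i-a}=p\cos(b+b_0)$ with $p>0$ and $|b_0|<\pi/2$. This is the second model.

\textsc{The case where $B$ has a maximal ideal $\mathfrak m\neq0$.} Totally isotropic subspaces have dimension at most one. The last nonzero power $\mathfrak m^s$ is totally isotropic, so it is a line $\R z$. Being a vector space over $B/\mathfrak m$, it forces $B/\mathfrak m=\R$. If $s\geq3$, the larger space $\mathfrak m^{s-1}$ would be totally isotropic too. Thus $\mathfrak m^2\subset\R z$.

Since $zB=\R z$, we may assume $\ell(z)=1$. The space $Y=\mathfrak m\cap\ker\ell$ is the orthogonal in $B$ of the hyperbolic plane spanned by $1_B$ and $z$. It is therefore positive definite, and
\begin{equation}\label{YY}
B=\R1_B\oplus Y\oplus\R z,\qquad yy'=\ell(yy')z\quad(y,y'\in Y),\qquad z\mathfrak m=0.
\end{equation}
At the point $(x,a+y+bz)$ the equation of $\Sigma_A$ reads
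$$\sum_{i\leq j}p_ie^{x_i-a}+\ell(1_B)+b+\tfrac12\ell(y^2)=0.$$
This is the third model.

These formulas also define a Lorentz algebra for each model, which gives the converse. Finally, if an open piece of $\Sigma$ lies on an affine image of $\Sigma_A$, then all of $\Sigma$ does by analyticity.

\subsection{Construction of factorizations}
The tangent space of $\Sigma_A$ at $0$ is $T=\ker\ell/\R1$, and $\ell(uv)$ is a scalar product on it. We put $Y=0$ when $B$ is a field, and we regard $Y$ as a subspace of $T$.

\head{Proposition 2.2.} Let $\mathcal F$ be a finite set of nonzero linear forms on $T$. If $Y\neq0$, assume that none of them vanishes identically on $Y$.
\begin{enumerate}
\item There exist orthonormal $u_1,\ldots,u_d\in\ker\ell$, with $f(u_i)\neq0$ for all $f\in\mathcal F$ and all $i$, such that $\Sigma_A$ is parametrized near $0$ by
\begin{equation}\label{CHART}
t\mapsto\log(1+t_1u_1)+\cdots+\log(1+t_du_d).
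\end{equation}
\item There is an infinite sequence of pairwise mixed parametrizations \eqref{CHART}. They are distinct if $d\geq2$.
\end{enumerate}

\head{Proof.} Part 1) Choose $x\in A$ with the following four properties, each of which holds almost everywhere.
\begin{itemize}
\item[(a)] $\ell(x)\neq0$.
\item[(b)] The values of $x$ in the residue fields of the local factors are distinct. If $B=\C$, the value in $B$ is not real.
\item[(c)] In the case \eqref{YY}, the component $a+y+bz$ of $x$ in $B$ has $b\neq0$, and $y\neq0$ if $Y\neq0$. If $\dim Y\geq2$, no $f\in\mathcal F$ vanishes identically on $Y\cap y^\perp$.
\item[(d)] $x$ is not of the form $r+u^{-1}$ with $r\in\R$, $\ell(u)=0$ and $f(u)=0$ for some $f\in\mathcal F$.
\end{itemize}
For (d), note that the excluded elements depend on $d+1$ real variables only.

By (a), the orthogonal $T_x$ of $\{1,x\}$ is a complement of $\R1$ in $\ker\ell$. Diagonalize the symmetric form $\ell(xuv)$ on the Euclidean space $T_x$. If $u$ is an eigenvector with eigenvalue $r$, then $(x-r)u$ lies in the span of $1$ and $x$, and also in $\ker\ell$. Hence
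$$(x-r)u=\kappa\in\R.$$

If $x-r$ is invertible, the eigenspace is the line through $(x-r)^{-1}$, and no $f\in\mathcal F$ vanishes on it by (d). If $x-r$ is not invertible, then $\kappa=0$, and by (b) the vector $u$ lies in a single local factor, different from $\C$. This factor is not $\R$, since $\ell(u)=0$. So we are in the case \eqref{YY}, with $r=a$ and $(y+bz)u=0$. By (c) and $\ell(u)=0$, this eigenspace is $Y\cap y^\perp$. If it is not zero, (c) provides an orthonormal basis of it which avoids the kernels of the $f\in\mathcal F$. Two distinct vectors of that basis have product zero.

We now have an orthonormal eigenbasis $(u_i)$, with $(x-r_i)u_i=\kappa_i$. It satisfies
$$(r_j-r_i)u_iu_j=\kappa_iu_j-\kappa_ju_i.$$
So for $i\neq j$ the product $u_iu_j$ always lies in the span of $u_i$ and $u_j$. By induction, every product of distinct $u_i$ lies in their span. Therefore $\ell(\prod(1+t_iu_i))=0$, and \eqref{CHART} takes its values in $\Sigma_A$. Its partial derivatives at $0$ are the $u_i$, which form a basis of $T$.

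Part 2) For two such parametrizations, $\partial t'_j/\partial t_i=\ell(u_iu'_j)$ at $0$. Apply Part 1 repeatedly. At each step put in $\mathcal F$ the forms $\ell(u\,\cdot)$ for all the basis vectors $u$ already constructed. If $Y\neq0$, also put in it $\ell(y_0\,\cdot)$ for a fixed $y_0\in Y\setminus\{0\}$. This last form guarantees that the hypothesis on $\mathcal F$ holds at the next step.

\section{The branches of a factorization}
\subsection{Orthogonality and links}
Consider finitely many factorizations of $F$ at $\theta_0$, and put $\xi_0=(k'(\theta_0),1)$. For $\xi=(x,N)$ near $\xi_0$, let $\sigma(\xi)$ be the point of $\Sigma$ where $k'(\theta)=m=x/N$. It is the maximum likelihood estimate, and the tangent hyperplane there is $\ker\xi$. For $\eta,\zeta\in W$ put $Q_\xi(\eta,\zeta)=\eta(\sigma'(\xi)\zeta)$. Explicitly,
$$Q_\xi((y,a),(z,b))=\frac1N(y-am)^TV(m)^{-1}(z-bm).$$
So $Q_\xi$ is positive semidefinite with kernel $\R\xi$.

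Regard the parameters of a factorization $C$ as functions of $\xi$. Differentiating $\xi(\gamma_i'(t_i))=0$ gives
\begin{equation}\label{DT}
\zeta(\gamma_i')+\xi(\gamma_i'')\,dt_i(\zeta)=0.
\end{equation}
Hence $\xi(\gamma_i'')\neq0$, and the term $\gamma_i(t_i(\xi))$ of $\sigma(\xi)$ contributes to $Q_\xi$ the form
\begin{equation}\label{QI}
Q^i_\xi(\eta,\zeta)=-\frac{\eta(\gamma_i')\zeta(\gamma_i')}{\xi(\gamma_i'')}=\eta(e_i)\zeta(e_i),\qquad e_i=\frac{\gamma_i'}{\sqrt{-\xi(\gamma_i'')}}.
\end{equation}
Here $\xi(\gamma_i'')<0$, because the $\gamma_i'$ are independent and $Q_\xi\geq0$.

The tensor $\sum_{i\in C}e_i\otimes e_i=Q_\xi$ does not depend on $C$. So all the bases $(e_i)_{i\in C}$ of $\ker\xi$ are orthonormal for one scalar product, which is the Fisher information. For two factorizations, $e_i=\sum_{j\in C'}O_{ji}e_j$ with $O$ orthogonal, and $O_{ji}$ is a nonzero multiple of $\partial t_j/\partial t_i$. By \eqref{DT}, two parameters coincide exactly when $e_i=\pm e_j$ for all $\xi$.

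Join $i\in C$ to $j\in C'$ when $O_{ji}$ is not identically zero. A connected component $(S,S')$ of this bipartite graph is a diagonal block of $O$. Therefore $|S|=|S'|=d$ and
\begin{equation}\label{LINK}
\sum_{i\in S}Q^i_\xi=\sum_{j\in S'}Q^j_\xi.
\end{equation}
The components with $d=1$ are the parameters common to $C$ and $C'$. A component with $d\geq2$ is called a \emph{link} of size $d$.

A point is \emph{generic} if all the $O_{ji}$ which are not identically zero are nonzero there, for all pairs of the factorizations considered. Generic points are dense. At such a point, distinct parameters have nonproportional vectors $e_i$. \emph{Until the end of Section 4 we assume that $\xi_0$ is generic}, and $e_i$ denotes the value at $\xi_0$. We normalize each parameter by $t_i(\xi_0)=0$ and $\xi_0(\gamma_i''(0))=-1$.

\subsection{Residues}
Let $\PP$ be the algebra of polynomial functions on the affine hyperplane $\Pi=\{v\in E;\ \xi_0(v)=1\}$, and let $\PP_r$ be its part of degree $\leq r$. Thus $\PP_1=W$ and $\xi_0=1$. Each $P\in\PP_r$ extends to a unique homogeneous polynomial $\tilde P$ of degree $r$ on $E$.

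The \emph{branch} of the parameter $i$ is the curve in $\Pi$ given by
$$x_i(s)=\frac{\gamma_i'(s)}{w_i(s)},\qquad w_i(s)=\xi_0(\gamma_i'(s))=-s+O(s^2).$$
It goes to infinity when $s\to0$. Limits and poles along a branch always refer to $s\to0$. For $P\in\PP_r$ we have
\begin{equation}\label{LEAD}
P(x_i(s))=\tilde P(e_i)(-s)^{-r}+O(s^{1-r}).
\end{equation}
Define linear forms on $\PP$ by
$$\ell_i(P)=-\mathrm{Res}_{s=0}\,P(x_i(s))w_i(s),\qquad \ell_S=\sum_{i\in S}\ell_i.$$
For $\eta,\zeta\in W$ and small $\tau\in W$ they satisfy
\begin{equation}\label{MOM}
\ell_i(\eta)=0,\qquad\ell_i(\eta\zeta)=\eta(e_i)\zeta(e_i),\qquad Q^i_{\xi_0-\tau}(\eta,\zeta)=\sum_{r\geq0}\ell_i(\eta\zeta\tau^r).
\end{equation}
The first two formulas are immediate. For the third, \eqref{QI} is minus the residue of $\eta(\gamma_i')\zeta(\gamma_i')/\xi(\gamma_i')$ at the only small zero of the denominator. Write this residue as an integral on a fixed small circle and expand in $\tau$. It follows from \eqref{LINK} and \eqref{MOM} that
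\begin{equation}\label{EQUAL}
\ell_S=\ell_{S'}\quad\hbox{for every link }(S,S').
\end{equation}

\head{Proposition 3.1.} Let $(S,S')$ be a link of size $d$.
\begin{enumerate}
\item The relation $\sum_{S}a_i\,e_i\otimes e_i=\sum_{S'}a_j\,e_j\otimes e_j$ holds if and only if all its $2d$ coefficients are equal.
\item The map $P\mapsto(\tilde P(e_i))_{i\in S\cup S'}$ on $\PP_r$ has rank $1$, $d$, $2d-1$ for $r=0,1,2$. It is onto $\R^{2d}$ for $r\geq3$.
\end{enumerate}

\head{Proof.} The relation means $(a_i-a_j)O_{ji}=0$ for all $i,j$, and the graph is connected. This proves Part 1 and the case $r=2$. The cases $r=0,1$ are clear.

Suppose $\sum_Sa_ie_i^{\otimes r}=\sum_{S'}a_je_j^{\otimes r}$ with $r\geq3$. Contract $r-2$ times with $\eta\in W$. By Part 1, the number $a_i\eta(e_i)^{r-2}$ does not depend on $i\in S\cup S'$. Given $i$, choose $\eta$ nonzero on $e_i$ and zero on another of the vectors. Then $a_i=0$.

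\subsection{Closed sets of parameters}
\head{Definition 3.1.} A set $S$ of parameters is \emph{closed} if every $P\in\PP$ which tends to $0$ along all the branches of $S$ vanishes identically on them.

\vspace{4mm}
The first part of the next proposition is a form of the converse of Abel's theorem, due to Lie, Darboux and Griffiths (see \cite{Gri} and \cite[Chapter 4]{PP}). What we need of it has a short direct proof.

\head{Proposition 3.2.} Let $(S,S')$ be a link of size $d$.
\begin{enumerate}
\item The set $S\cup S'$ is closed.
\item For each parameter $l\notin S\cup S'$, some polynomial vanishes identically on the branches of $S\cup S'$ but not on the branch $l$.
\end{enumerate}

\head{Proof.} Part 1) Suppose that $P$ tends to $0$ on all these branches without vanishing identically on all of them. Let $v\geq1$ be the least order of vanishing, attained on the branch $i$. By Proposition 3.1 there is $R\in\PP_{v+2}$ with $\tilde R(e_i)=1$ and $\tilde R(e_j)=0$ for the other $j\in S\cup S'$. By \eqref{LEAD}, the function $(PR)(x_j(s))w_j(s)$ has a simple pole for $j=i$ and no pole for $j\neq i$. Hence $\ell_S(PR)\neq\ell_{S'}(PR)$, contrary to \eqref{EQUAL}.

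Part 2) For each $r\geq2d$, a product of linear forms gives $R_r\in\PP_r$ with $\tilde R_r(e_l)\neq0$ and $\tilde R_r(e_i)=0$ for $i\in S\cup S'$. Subtract successively polynomials of degrees $r-1,\ldots,3$ supplied by Proposition 3.1. We may then assume that $R_r$ has poles of order at most two on $S\cup S'$. Its pole on the branch $l$ still has order $r$.

Tending to $0$ on $S\cup S'$ now amounts to $6d$ linear conditions, which some nontrivial finite combination of the $R_r$ satisfies. By Part 1 this combination vanishes on $S\cup S'$. It has a pole on the branch $l$.

\vspace{4mm}
A third factorization allows us to separate the two sides of a link.

\head{Proposition 3.3.} Let $C,C',C''$ be factorizations with $C\cap C'=C\cap C''=C'\cap C''$. If $(S,S')$ is a link between $C$ and $C'$, then $S$ and $S'$ are both closed.

\head{Proof.} Let $P$ tend to $0$ on the branches of $S$, and fix $i\in S$. By hypothesis, $i\notin C'\cup C''$ and $S'\cap C''=\emptyset$. So $S'$ is covered by the links between $C'$ and $C''$. Apply Proposition 3.2, Part 2, to each of these links with $l=i$, and take the product. We get a polynomial $R$ which vanishes on the branches of $S'$ but not identically on the branch $i$.

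For large $M$, the polynomial $RP^M$ tends to $0$ on the closed set $S\cup S'$, so it vanishes there. Hence $P$ vanishes on the branch $i$. The argument for $S'$ is the same.

\section{The algebra of a link}
Let $I_S$ be the ideal of polynomials vanishing on the branches of $S$, and suppose that $S$ is closed. Taking limits embeds the polynomials bounded on these branches, modulo $I_S$, as a unital subalgebra of $\R^S$. Such a subalgebra consists of the functions constant on the classes of a partition $S=S_1\cup\cdots\cup S_c$. We call these classes the \emph{blocks} of $S$.

Choose $\epsilon_\alpha\in\PP$ whose limits form the indicator of $S_\alpha$. By closedness $\epsilon_\alpha^2-\epsilon_\alpha\in I_S$. So $\epsilon_\alpha$ is identically $1$ on the branches of $S_\alpha$ and identically $0$ on the other branches of $S$. In particular
\begin{equation}\label{IDEM}
\ell_S(\epsilon_\alpha P)=\ell_{S_\alpha}(P).
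\end{equation}

Now let $(S,S')$ be a link with both sides closed. Put $\ell=\ell_S=\ell_{S'}$ and
$$A=\PP/\{P;\ \ell(P\PP)=0\}.$$
The form $\ell(uv)$ is nondegenerate on $A$, and the ideal defining $A$ contains $I_S+I_{S'}$. Thus $A$ is the product of the mutually orthogonal algebras $A_\alpha=\epsilon_\alpha A$. The same holds for the idempotents $\epsilon'_1,\ldots,\epsilon'_{c'}$ attached to $S'$.

\head{Proposition 4.1.} Let $(S,S')$ be a link of size $d$ with both sides closed. Then
\begin{enumerate}
\item $c=c'$ and $\dim A=d+2c$;
\item each $A_\alpha$ is a Lorentz algebra of dimension $|S_\alpha|+2$, and $\epsilon_\alpha W=A_\alpha\cap\ker\ell$;
\item each factor $\Sigma_{S_\alpha}$ is simple cubic.
\end{enumerate}
The same statements hold for the blocks of $S'$.

\head{Proof.} We first bound $\dim A$ from above, by a count in the manner of Castelnuovo. Put $h_S(r)=\dim\PP_r/(\PP_r\cap I_S)$. The polar parts of an element of $\PP_r$ on the branches of $S$ involve $dr$ coefficients. The elements with no pole span at most $c$ dimensions modulo $I_S$. Hence
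$$h_S(r)\leq dr+c,\qquad h_{S'}(r)\leq dr+c'.$$
The map of Proposition 3.1 vanishes on $\PP_{r-1}$ and on $\PP_r\cap I_{S\cup S'}$. So for $r\geq2$
$$h_{S\cup S'}(r)\geq1+d+(2d-1)+2d(r-2)=2dr-d.$$
Since $I_{S\cup S'}=I_S\cap I_{S'}$, the image of $\PP_r$ in $A$ has dimension at most $h_S(r)+h_{S'}(r)-h_{S\cup S'}(r)$. This gives
\begin{equation}\label{UPPER}
\dim A\leq d+c+c'.
\end{equation}

For the lower bound put $d_\alpha=|S_\alpha|$. By \eqref{MOM} and \eqref{IDEM}, the subspace $\epsilon_\alpha W$ of $A_\alpha$ lies in $\ker\ell$ and contains a positive definite subspace of dimension $d_\alpha$. The orthogonal of the latter in $A_\alpha$ is nondegenerate and contains the nonzero isotropic vector $\epsilon_\alpha$. So $\dim A_\alpha\geq d_\alpha+2$, with signature $(d_\alpha+1,1)$ in case of equality.

Thus $\dim A\geq d+2c$, and likewise $\dim A\geq d+2c'$. Comparison with \eqref{UPPER} forces equality everywhere. Since $\epsilon_\alpha W$ also contains $\epsilon_\alpha$, it fills $A_\alpha\cap\ker\ell$. Parts 1 and 2 are proved.

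For Part 3, write $\bar\eta=\epsilon_\alpha\eta\in A_\alpha$ and $\sigma_\alpha(\xi)=\sum_{i\in S_\alpha}\gamma_i(t_i(\xi))$. The series in \eqref{MOM} gives
$$\sum_{i\in S_\alpha}Q^i_\xi(\eta,\zeta)=\ell(\bar\eta\,\bar\zeta\,\bar\xi^{-1}).$$
Integrating, we obtain
$$\eta\big(\sigma_\alpha(\xi)-\sigma_\alpha(\xi_0)\big)=\ell(\bar\eta\log\bar\xi).$$
By Part 2, the formula $\eta(\iota y)=\ell(\bar\eta y)$ defines an injective linear map $\iota$ from $A_\alpha/\R\epsilon_\alpha$ to $E$. Also by Part 2, $\log\bar\xi$ describes a neighborhood of $0$ in $\Sigma_{A_\alpha}$. So $\Sigma_{S_\alpha}$ is a translate of the germ of $\iota(\Sigma_{A_\alpha})$, and Proposition 2.1 applies.

\section{The number of factorizations}
\subsection{Three mixed factorizations}
\head{Theorem 5.1.} Let $F$ be a natural exponential family on $\R^n$ with $n\geq2$. The following are equivalent.
\begin{enumerate}
\item $F$ is simple cubic.
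\item At every point of $\Theta(\mu)$, the family $F$ has infinitely many pairwise mixed factorizations.
\item At some point of $\Theta(\mu)$, the family $F$ has three pairwise mixed factorizations.
\end{enumerate}

\head{Proof.} Propositions 2.1 and 2.2 give $1\Rightarrow2$, and $2\Rightarrow3$ is trivial.

Let $C,C',C''$ be pairwise mixed, and move to a generic point. Each pair is a single link of size $n$, and the three sets are disjoint. By Proposition 3.3 they are closed. Proposition 4.1 applies to the three pairs, with the same $\ell$ and the same algebra $A$. So the three factorizations have the same number $c$ of blocks, and $\dim A=n+2c$.

If $c=1$, a germ of $\Sigma$ is simple cubic, and hence so is $F$. We assume $c\geq2$ and reach a contradiction in three steps.

\vspace{2mm}\textsc{Step 1: the orthogonal of $W$.} If $\eta\in W$ has image zero in $A$, then $Q_{\xi_0}(\eta,\eta)=\ell(\eta^2)=0$. So $\eta$ is a constant, and therefore zero. We regard $W$ as a subspace of $A$, and then $\dim W^\perp=2c-1$.

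Let $U,U',U''$ be the spans of the three systems of idempotents. They have dimension $c$, and they lie in $W^\perp$ by \eqref{MOM} and \eqref{IDEM}. Suppose $\sum a_\alpha\epsilon_\alpha=\sum b_\beta\epsilon'_\beta$. Multiplying by $\eta\zeta$ and applying $\ell$ gives the relation of Proposition 3.1, so all the coefficients are equal. The other pairs are treated in the same way. Hence
\begin{equation}\label{UU}
U\cap U'=U\cap U''=U'\cap U''=\R1,\qquad W^\perp=U+U'.
\end{equation}

\vspace{2mm}\textsc{Step 2: an idempotent of the third system.} Let $\epsilon''$ be the idempotent of a block of $C''$. It is not a scalar, since $c\geq2$. By \eqref{UU} we can write
$$\epsilon''=\sum_\alpha a_\alpha\epsilon_\alpha-\sum_\beta b_\beta\epsilon'_\beta=\sum_{\alpha,\beta}(a_\alpha-b_\beta)\epsilon_\alpha\epsilon'_\beta.$$
The nonzero products $\epsilon_\alpha\epsilon'_\beta$ are orthogonal idempotents, so their coefficients $a_\alpha-b_\beta$ are $0$ or $1$. Choose one with coefficient $1$, and let $s$ be the corresponding $a_\alpha$. Put
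$$I=\{\alpha;\ a_\alpha\geq s\},\quad J=\{\beta;\ b_\beta\geq s\},\quad\epsilon_I=\sum_I\epsilon_\alpha,\quad\epsilon'_J=\sum_J\epsilon'_\beta.$$

Consider $\delta=\epsilon_I-\epsilon'_J$. Its coefficient on a nonzero product is $0$ or $1$. This coefficient can be $1$ only if $a_\alpha-b_\beta=1$, and it is $1$ on the chosen product. Thus $\delta$ is a nonzero idempotent in $\epsilon''A\cap W^\perp$. By Proposition 4.1, Part 2, this intersection is $\R\epsilon''$. Therefore
$$\epsilon_I=\epsilon''+\epsilon'_J,\qquad\epsilon''\epsilon'_J=0.$$

If $J$ were empty, $\epsilon''$ would lie in $U$. If $\epsilon_I=1$, it would lie in $U'$. Both are excluded by \eqref{UU}. Moreover, the algebra of each block has negative index one. Comparing the negative indices in $\epsilon_IA=\epsilon''A\oplus\epsilon'_JA$ gives
$$|I|=|J|+1.$$

\vspace{2mm}\textsc{Step 3: a vanishing derivative.} Let $S_I\subset C$ and $S'_J\subset C'$ be the unions of the corresponding blocks, and let $L=W\cap\epsilon'_JA$. The space $\epsilon'_JA$ has dimension $|S'_J|+2|J|$ and is contained in $\epsilon_IA$. By \eqref{UU}, an element $u$ of it lies in $W$ exactly when
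$$\ell(\epsilon_\alpha u)=0\quad(\alpha\in I),\qquad\ell(\epsilon'_\beta u)=0\quad(\beta\in J).$$
These $2|J|+1$ conditions are dependent, since each group adds up to $\ell(u)=0$. So $\dim L\geq|S'_J|$.

For $\eta\in L$ we have $(1-\epsilon'_J)\eta=(1-\epsilon_I)\eta=0$. Multiplying by $\eta$ and applying $\ell$, we get
\begin{equation}\label{ZERO}
\sum_{j\in C'\setminus S'_J}\eta(e_j)^2=0,\qquad\sum_{i\in C\setminus S_I}\eta(e_i)^2=0.
\end{equation}
Since $1\notin L$, restriction to $\ker\xi_0$ is injective on $L$. By the first equality and the dimension count, $L$ provides all the linear forms on $\ker\xi_0$ which vanish on the $e_j$, $j\in C'\setminus S'_J$. By the second equality, each $e_i$ with $i\in C\setminus S_I$ lies in the span of these $e_j$.

Hence $O_{ji}=0$ for $i\in C\setminus S_I$ and $j\in S'_J$. Both sets are nonempty and the point is generic, so $C$ and $C'$ are not mixed. This contradiction proves Theorem 5.1.

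\subsection{Finitely or infinitely many factorizations}
We use the sunflower lemma of Erd\H os and Rado \cite{ER}: among more than $n!(p-1)^n$ distinct sets of size $n$, there are $p$ sets whose pairwise intersections are all equal.

\head{Theorem 5.2.} Let $F$ be a natural exponential family on $\R^n$ with $n\geq2$, and let $\theta_0\in\Theta(\mu)$. The following are equivalent.
\begin{enumerate}
\item Some factorization of $F$ at $\theta_0$ has a simple cubic factor of dimension at least two.
\item $F$ has infinitely many factorizations at $\theta_0$.
\item $F$ has more than $n!(2n-1)^n$ factorizations at $\theta_0$.
\end{enumerate}

\head{Proof.} By Propositions 2.1 and 2.2, a simple cubic factor of dimension at least two is a sum of curves in infinitely many ways. Substituting these in \eqref{FACT} gives $1\Rightarrow2$, and $2\Rightarrow3$ is trivial.

Assume 3. The sunflower lemma gives factorizations $C_1,\ldots,C_{2n}$ whose pairwise intersections all equal one set $K$. Put $q=n-|K|\geq1$, and move to a nearby generic point. By Proposition 3.3, every link between two of these factorizations has closed sides.

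Suppose first that a block of one of these links has at least two elements. By Proposition 4.1, the corresponding factor lies, near the generic point, on an injective affine image of a surface $\Sigma_{A_\alpha}$ of the same dimension. This property is expressed by analytic identities, which persist up to $\theta_0$. By Proposition 2.1 the factor is simple cubic at $\theta_0$, and 1 holds.

It remains to exclude the case where all the blocks are singletons. Let $(S,S')$ be one of the links and let $A$ be its algebra. Each $i\in S\cup S'$ gives a factor $A_i$ of $A$ of dimension three, and the kernel $N_i$ of $W\to A_i$ has codimension two. By \eqref{MOM} and a comparison of dimensions,
$$N_i\oplus\R\xi_0=\{\eta\in W;\ \eta(e_i)=0\}.$$
So distinct parameters have distinct spaces $N_i$.

For $i\in S$ and $j\in S'$, the algebra $\epsilon_i\epsilon'_jA$ is generated by the image of $W/(N_i+N_j)$. This image has dimension at most one and contains the unit. Hence $\epsilon_i\epsilon'_jA$ is $0$ or $\R$. It follows that $A=\R^{3|S|}$, and that $\PP\to A$ is evaluation at $3|S|$ distinct points of $\Pi$.

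Each $\ell_i$ is therefore a combination, with nonzero coefficients, of the evaluations at a set $Z_i$ of three points. This set is determined by $\ell_i$, independently of the link, and
$$\bigcup_{i\in S}Z_i=\bigcup_{j\in S'}Z_j.$$
The affine functions vanishing on $Z_i$ form the space $N_i$. So $Z_i$ spans a line, and distinct parameters give distinct lines.

Apply this to the links between $C_1$ and the other factorizations. The $2nq$ parameters outside $K$ give $2nq$ triples, any two of which share at most one point. All of them lie in $\bigcup_{i\in C_1\setminus K}Z_i$, which has at most $3q$ points. Counting pairs of points gives $6nq\leq\binom{3q}2$, that is $4n\leq3q-1$. This is impossible since $q\leq n$.

\section{Examples: the hypotheses of Theorem 5.1 are needed}
We begin with a test. For the surface $\Sigma_A$ we may identify $W$ with $\ker\ell$, and the point with tangent hyperplane $\ker\ell(\xi\,\cdot)$ is $\log\xi$. So for a simple cubic family, $Q_\xi(\eta,\zeta)$ is a constant multiple of $\ell(\eta\zeta\xi^{-1})$. This is a rational function of $\xi$ with a denominator of degree $n+2$. \emph{Hence $Q$ has poles on at most $n+2$ hyperplanes.}

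\head{Example 6.1.} \textsc{Two mixed factorizations for $n=2$.} Let $\mu$ give mass $\rho^{x_1x_2}$ to $x\in\{0,1\}^2$, where $\rho>0$ and $\rho\neq1$. This generates one of the families of \cite{Diag}. The law of $X_1$ depends on $m_1$ only, and the law of $X_2$ given $X_1$ depends on $\theta_2$ only. So $(m_1,\theta_2)$ is a factorization, and so is $(\theta_1,m_2)$. They are mixed because the covariance $V_{12}$ is not zero.

On the line $m_1=m_2=m$, the function $f=V_{11}-V_{12}=\Pr(X=(1,0))$ satisfies
$$m(1-m)=f+(\rho-1)f^2,\qquad0<f<\min(m,1-m).$$
A polynomial solution of the equation has degree one and cannot satisfy the inequalities. The family is not simple cubic.

\head{Example 6.2.} \textsc{Two mixed factorizations for $n\geq3$.} Take three vertices $1,2,3$, with $n-2$ arrows from $1$ to $2$ and one arrow for each other ordered pair of distinct vertices. A Markov chain follows the arrow $a$ with probability $p_a>0$, which leaves $n$ free parameters. Let $X_a$ count the uses of $a$ during one excursion from $1$.

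Let $W$ be the space of vectors $(x_a)$ whose inflow and outflow agree at each vertex $v$, and call the common value $x_v$. Then $\dim W=n+1$, and the values of $X$ affinely span the hyperplane $x_1=1$ of $W$. We have
$$\Pr(X=x)=\mu(x)\prod_ap_a^{x_a},$$
where $\mu(x)$ counts excursions. The Fisher information $\sum_a\mathbb E(X_a)(dp_a/p_a)^2$ is nonsingular. So these laws form an open part of a natural exponential family of dimension $n$.

Grouping the arrows by origin splits the likelihood into three multinomial factors, which we call forward. Let $\pi$ be the stationary law. The likelihood is unchanged when each $p_a$, for $a:v\to w$, is replaced by the probability $\pi_vp_a/\pi_w$ of the reversed chain. Grouping the arrows by endpoint then gives three backward multinomial factors.

Let $r_v$ be the probability of a step from $v$ to $v+1$ modulo 3, and let $s_v=1-r_v$. Then $\pi_v$ is proportional to $1-r_{v+1}s_{v+2}$, and the backward odds at $v$ are
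$$\frac{\pi_{v-1}r_{v-1}}{\pi_{v+1}s_{v+1}}=\frac{(1-r_vs_{v+1})\,r_{v-1}}{(1-r_{v-1}s_v)\,s_{v+1}}.$$
This has positive derivatives in $r_{v-1}$ and $r_{v+1}$, and a negative derivative in $r_v$. So no forward factor is orthogonal to a backward factor.

By Proposition 2.2, Part 1, we can split the forward factors into curves none of which is orthogonal to a backward factor at a given point. We can then split the backward factors into curves orthogonal to none of the forward curves. The two factorizations obtained are mixed.

The maximum likelihood estimate is $p_a=x_a/x_v$, where $v$ is the origin of $a$. Therefore
$$Q_x(y,y)=\sum_a\frac{y_a^2}{x_a}-\sum_v\frac{y_v^2}{x_v}.$$
The $n+6$ denominators are pairwise nonproportional on $W$. Indeed, for $n=3$ they are, up to sign, the entries of a general $3\times3$ matrix with zero row and column sums. For $n>3$ one entry is split freely into $n-2$ summands. By the test, the family is not simple cubic.

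\head{Example 6.3.} \textsc{Disjoint factorizations are not enough.} By Proposition 2.2, the product of two trinomial families on $\R^4$ has infinitely many factorizations of which no two share a parameter. Its form $Q$ has poles on seven hyperplanes, given by the six cell counts and the sample size. So it is not simple cubic, although it has simple cubic factors, as Theorem 5.2 requires.

\section{Conclusion}
The factorizations of the likelihood are carried along by the action of $G$, unlike the independence of the components. For $n\geq2$ and for real-analytic local factorizations we have obtained the following.
\begin{itemize}
\item Three pairwise mixed factorizations characterize the simple cubic families (Theorem 5.1), and two do not (Examples 6.1 and 6.2).
\item Simple cubic factors of dimension at least two are the only source of infinitely many factorizations at a point (Theorem 5.2).
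\end{itemize}
We have not classified the families with a finite positive number of factorizations, and we do not claim that the bound $n!(2n-1)^n$ is sharp.

\end{document}
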